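\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\allowdisplaybreaks
\newtheorem{Theorem}{Theorem}
\newtheorem{Lemma}{Lemma}
\newtheorem{Corollary}{Corollary}
\newtheorem{Assumption}{Assumption}
\newtheorem{Remark}{Remark}
\newcommand{\w}{\mathbf{w}}
\newcommand{\Ex}{\mathbb{E}}

\begin{document}

\title{A Short Proof of a Corrected Convergence Bound for Resource-Aware Hierarchical Federated Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Resource-aware hierarchical federated learning (RawHFL) lets clients take different numbers of local steps and upload over unreliable links. Pervej and Molisch stated a convergence bound for it and argued through two coupled drift lemmas. That statement is false as printed, so it cannot be proved without change. We give three counterexamples and prove a corrected bound from one descent inequality and one scalar recursion. The corrected bound allows arbitrary step counts and contains two corrections, neither of which can be omitted. It keeps every original constant on a range of learning rates that contains the range the original argument needs, and it holds up to absolute constants on the whole printed range. If the clients of each edge round share a step count, both corrections vanish, and on the first range the original inequality is recovered exactly.
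\end{abstract}

\section{Introduction}

\IEEEPARstart{H}{ierarchical} federated learning averages models at two levels: often at edge servers, and less often at a central server. In the RawHFL algorithm of Pervej and Molisch \cite{PM}, a global round has $E$ edge rounds. In each edge round, a selected client takes between $1$ and $L$ stochastic gradient descent (SGD) steps, and its upload may be lost. Their main result \cite[Theorem 1]{PM} bounds the average squared gradient of a $\beta$-smooth loss. It has separate terms for gradient noise, divergence within cells, divergence between cells, and lost uploads.

Our aim is a simpler proof of that result. Because the printed statement is false, we must also determine how it has to change.

\subsection{State-of-the-Art}

Liu \textit{et al.} analyzed hierarchical averaging with exact gradients \cite{Liu20}. They later bounded the gradient at the global rounds for SGD with identically distributed data \cite{Liu21}. J.~Wang \textit{et al.} treated heterogeneous data by separating the divergences within and between groups \cite{Demyst}. Their proof uses virtual averaged iterates, bounds one drift per level, and substitutes one bound into the other. The argument in \cite{PM} has the same two-lemma structure. These two are the closest earlier arguments.

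For a single server, the FedNova analysis showed that unequal step counts change the objective being minimized \cite{FedNova}. Weng \textit{et al.} studied this \emph{objective inconsistency} together with unreliable links \cite{Weng}. Our first counterexample is an instance of \cite[Lemma 1]{FedNova}, and our bias term plays the role of the non-vanishing term in \cite[Theorem 2]{FedNova}.

The tools we use are known. Measuring drift from the model at the start of the round follows \cite{Scaffold,FedNova}. Splitting an update into gradient, bias and noise is standard for biased SGD \cite{AS}. Geometric recursions for unsquared distances appear in the deterministic analyses \cite{SWang,Liu20}, and Minkowski's inequality is applied to the drift under a bounded-gradient assumption in \cite{HC}. Our proof invokes no result from these papers.

\subsection{Our Contributions}

\begin{itemize}
\item We prove a corrected form of \cite[Theorem 1]{PM} under the same assumptions. The simplification is to evaluate all gradients at the last global model and to sum the resulting errors \emph{without squaring them}. Both levels then obey a single scalar recursion. No virtual iterates or separate edge-level lemma are needed.
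\item For learning rates $\eta\le 1/(4\beta EL)$, all constants of \cite{PM} are retained. The last step of the proof in \cite{PM} needs the stronger condition $\eta<1/(2\sqrt5\beta EL)$, although the theorem there is printed with a larger range. On that larger range, we obtain the bound up to absolute constants.
\item We show that each of the two corrections is needed, and that the original constants cannot hold on the whole printed range.
\end{itemize}

Section~\ref{sec:model} fixes the model, Section~\ref{sec:conv} states the results, and Section~\ref{sec:ex} gives the counterexamples. The two appendices contain the complete proof.

\section{System Model}\label{sec:model}

We write $|\cdot|$ for the Euclidean norm and $\|X\|:=(\Ex|X|^2)^{1/2}$ for the root-mean-square norm of a random vector.

\subsection{RawHFL Updates}

There are $B$ cells, with weights $\alpha_b\ge0$ that sum to one. In edge round $e\in\{0,\dots,E-1\}$ of global round $k$, cell $b$ selects a client set $\bar{\mathcal U}_b^{k,e}$, with weights $\alpha_u\ge0$ that sum to one. Client $u$ takes $L_u^{k,e}\in\{1,\dots,L\}$ steps. Its upload succeeds with probability $p_u^{k,e}>0$, and $1_u^{k,e}$ is the indicator of success. Sums over $u$ always run over $\bar{\mathcal U}_b^{k,e}$, and sums over $l$ run over $0\le l<L_u^{k,e}$.

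Starting from $\w_b^{k,0}=\w^k$ and $\w_u^{k,e,0}=\w_b^{k,e}$, the updates are
\begin{align}
\w_u^{k,e,l+1}&=\w_u^{k,e,l}-\eta\, g_u(\w_u^{k,e,l}),\\
\w_b^{k,e+1}&=\w_b^{k,e}-\eta\sum_u\alpha_u\frac{1_u^{k,e}}{p_u^{k,e}}\sum_l g_u(\w_u^{k,e,l}),\label{eq:edge}\\
\w^{k+1}&=\sum_b\alpha_b\w_b^{k,E},
\end{align}
where $g_u$ is a stochastic gradient of the local loss $f_u$. As in \cite{PM}, expectations are over the mini-batches and the upload indicators. The initial model, data, selected sets, step counts and success probabilities are treated as given.

\subsection{Loss Functions}

The edge loss is $f_b:=\sum_u\alpha_uf_u$. The analysis in \cite{PM} uses a global loss $f$ such that
\begin{equation}\label{eq:f}
f=\sum_b\alpha_b\sum_u\alpha_uf_u\quad\text{in every edge round.}
\end{equation}
Our counterexamples satisfy \eqref{eq:f}, but our theorem does not require it. There, $f$ can be any $\beta$-smooth function, and the local losses may change from one edge round to the next.

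We denote the mean step counts and the step-weighted gradients by
\begin{gather*}
L_b^{k,e}:=\sum_u\alpha_uL_u^{k,e},\qquad \bar L^{k,e}:=\sum_b\alpha_bL_b^{k,e},\qquad \Omega^k:=\sum_e\bar L^{k,e},\\
v_b^{k,e}(\w):=\sum_u\alpha_uL_u^{k,e}\nabla f_u(\w),\qquad v^{k,e}(\w):=\sum_b\alpha_bv_b^{k,e}(\w).
\end{gather*}

\section{RawHFL: Convergence Analysis}\label{sec:conv}

\subsection{Assumptions and the Original Statement}

The following are the assumptions of \cite{PM}, in the form in which its proof uses them.

\begin{Assumption}[Smoothness]\label{as:smooth}
The gradients of $f$ and of every $f_u$ are $\beta$-Lipschitz.
\end{Assumption}
\begin{Assumption}[Unbiased gradients]
$\Ex\, g_u(\w)=\nabla f_u(\w)$ for every $\w$.
\end{Assumption}
\begin{Assumption}[Bounded variance]\label{as:var}
$\Ex|g_u(\w)-\nabla f_u(\w)|^2\le\sigma^2$ for every $\w$.
\end{Assumption}
\begin{Assumption}[Independence]
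All mini-batch draws and upload indicators are mutually independent.
\end{Assumption}
\begin{Assumption}[Bounded divergence]\label{as:div}
For all $k,e,b$ and $\w$,
\[
\sum_u\alpha_u|\nabla f_u(\w)-\nabla f_b(\w)|^2\le\epsilon_0^2,\qquad
\sum_{b'}\alpha_{b'}|v_{b'}^{k,e}(\w)-v^{k,e}(\w)|^2\le\epsilon_1^2 .
\]
\end{Assumption}

Let $\Gamma_u^{k,e}:=(1/p_u^{k,e}-1)\sum_l\Ex|g_u(\w_u^{k,e,l})|^2$, and define
\begin{align*}
\Delta^k&:=\frac{2}{\eta\Omega^k}\big(\Ex f(\w^k)-\Ex f(\w^{k+1})\big),\\
R^k(\kappa)&:=\frac1{\Omega^k}\Big[2\beta\eta L\sigma^2N_1^k+18E\beta^2\epsilon_0^2\eta^2L^3N_2+20\kappa L\beta^2\epsilon_1^2\eta^2E^3
+2\beta\eta L\sum_{e,b,u}\alpha_b\alpha_uN_u\Gamma_u^{k,e}\Big],
\end{align*}
where
\begin{gather*}
N_1^k:=60\beta^3\eta^3E^3L^3+3\beta\eta EL+\sum_{e,b}\alpha_b(\alpha_b+4\beta\eta EL)\sum_u\alpha_u^2,\\
N_2:=1+20\beta^2\eta^2E^2L^2,\qquad
N_u:=E+3\beta\eta L+4\beta\eta E(\alpha_u+15E\beta^2\eta^2L^3).
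\end{gather*}
In this notation, \cite[Theorem 1]{PM} asserts that
\begin{equation}\label{eq:range}
\eta<\min\Big\{\frac1{2\sqrt5\beta L},\frac1{\beta EL}\Big\}
\end{equation}
implies
\begin{equation}\label{eq:claim}
\frac1K\sum_{k=0}^{K-1}\Ex|\nabla f(\w^k)|^2\le\frac1K\sum_{k=0}^{K-1}\big(\Delta^k+R^k(1)\big).
\end{equation}
Section~\ref{sec:ex} refutes this implication.

\subsection{Convergence of RawHFL}

The two corrections are
\begin{equation}\label{eq:corr}
\rho^k:=\frac1{\Omega^k}\sum_e\big\|v^{k,e}(\w^k)-\bar L^{k,e}\nabla f(\w^k)\big\|,\qquad
\kappa^k:=\max\Big\{1,\frac{\max_{e,b,u}L_u^{k,e}}{E\,\Omega^k}\Big\}.
\end{equation}
The first measures how far the step-weighted gradient is from $\nabla f$. The second exceeds one only if some client takes more than $E^2$ times the mean step count $\Omega^k/E$.

\begin{Theorem}\label{thm}
Let Assumptions \ref{as:smooth}--\ref{as:div} hold, and put $\hat R^k:=R^k(\kappa^k)+16(\rho^k)^2$. Then the following hold for every $k$, and hence also on average over $k=0,\dots,K-1$.
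\begin{itemize}
\item[(a)] If $\eta\le 1/(4\beta EL)$, then $\Ex|\nabla f(\w^k)|^2\le\Delta^k+\hat R^k$.
\item[(b)] If $\eta$ satisfies \eqref{eq:range}, then $\Ex|\nabla f(\w^k)|^2\le25\,\Delta^k+1900\,\hat R^k$.
\end{itemize}
\end{Theorem}

\begin{proof}[\textbf{Sketch of Proof}]
A global round is one step of length $\eta\Omega^k$ along $-\nabla f(\w^k)$, perturbed by martingale noise and by an error $d$. Smoothness reduces the theorem to a bound on $\|d\|$. Apart from the mismatch measured by $\rho^k$, this error is an average of the differences $\nabla f_u(\w_u^{k,e,l})-\nabla f_u(\w^k)$. Their weighted norm at any step is at most $\beta\eta$ times the sum of the earlier ones, plus explicit terms. Solving this recursion gives both parts. Appendices \ref{app:thm} and \ref{app:lem} give every step.
\end{proof}

\begin{Corollary}\label{cor}
Let Assumptions \ref{as:smooth}--\ref{as:div} and \eqref{eq:f} hold. Suppose that all clients selected in an edge round take the same number of steps, which may depend on $(k,e)$. If $\eta\le1/(4\beta EL)$, then \eqref{eq:claim} holds exactly as stated.
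\end{Corollary}
\begin{proof}
Here $v^{k,e}=\bar L^{k,e}\nabla f$ and $\Omega^k\ge\max L_u^{k,e}$. Thus $\rho^k=0$ and $\kappa^k=1$.
\end{proof}

\begin{Remark}[Linear speed-up]
In Corollary~\ref{cor}, let every client take $L$ steps and every upload succeed. Take $\alpha_b=1/B$ and $\alpha_u=1/\bar U$, and let $f$ be bounded below. The right side of \eqref{eq:claim} is then at most
\[
\frac{2(f(\w^0)-\inf f)}{\eta EKL}+\frac{2\beta\eta\sigma^2}{B\bar U}+O(\eta^2).
\]
For large $K$, the choice $\eta=\sqrt{B\bar U/(EKL)}$ gives the rate $O((B\bar UEKL)^{-1/2})$ stated in \cite{PM}.
\end{Remark}

\begin{Remark}[Unequal step counts]
Suppose that the data, selected sets, weights and step counts do not vary with $(k,e)$. Taking $f$ to be the step-weighted loss $\sum_{b,u}\alpha_b\alpha_uL_uf_u/\bar L$, the surrogate objective of \cite{FedNova}, gives $\rho^k=0$. Hence \eqref{eq:claim} holds for this loss whenever $\eta\le1/(4\beta EL)$ and $\bar L\ge L/E^2$.
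\end{Remark}

\section{Counterexamples and Discussions}\label{sec:ex}

All three examples are one-dimensional and satisfy Assumptions \ref{as:smooth}--\ref{as:div}, \eqref{eq:f} and \eqref{eq:range}. The losses are fixed, convex and bounded below, with $\beta=1$. All clients participate with uniform weights, gradients are exact, and no upload is lost. Thus $\sigma=0$ and $\Gamma_u^{k,e}=0$. Each example violates \eqref{eq:claim} for every $K$.

\subsection{The Term $\rho^k$ Is Needed}

Take one cell with two clients. The first has loss $(w-1)^2/2$ and takes one step. The second has loss $(w+1)^2/2$ and takes $L=2$ steps. Then $f'(w)=w$, $\epsilon_0=1$ and $\epsilon_1=0$. An edge round maps
\[
w\mapsto w-\tfrac\eta2\big[(3-\eta)w+1-\eta\big].
\]
Start at its fixed point $w^0=-(1-\eta)/(3-\eta)$. Then $\Delta^k=0$, and \eqref{eq:claim} reads
\[
\Big(\frac{1-\eta}{3-\eta}\Big)^2\le96\eta^2(1+80\eta^2E^2).
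\]
For $E=2$ and $\eta=0.01$, the left side exceeds $0.1$ and the right side is below $0.01$. As $\eta\to0$, the two sides tend to $1/9$ and $0$, so neither a smaller learning rate nor larger constants can repair the bound. Here $(\rho^k)^2=1/9$, so the added term has the right size up to its coefficient.

\subsection{The Factor $\kappa^k$ Is Needed}

Take two cells with $L$ clients each. In each cell, one client takes $L$ steps and the others take one step, so $\bar L=2-1/L$. Let $E=2$ and $\eta=1/(10L)$, which lies in the range of Theorem~\ref{thm}(a). All losses in the first cell have derivative $1+w$. All losses in the second have derivative $w-1-\operatorname{clip}(w)$, where $\operatorname{clip}$ is the projection onto $[-1,1]$. Then $\rho^k=0$, and Assumption~\ref{as:div} holds with $\epsilon_0=0$ and $\epsilon_1=3$. On $[-1,1]$ we have $f'(w)=w/2$.

An edge round in the first cell multiplies $1+w$ by
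\[
q=1-\eta(1-1/L)-\big(1-(1-\eta)^L\big)/L.
\]
An edge round in the second adds $\eta\bar L$ to $w$, provided its iterates stay in $[-1,1]$. Under this proviso, $w^*=2\eta\bar L/(1-q^2)-1$ is a fixed point of the global round. As $L\to\infty$,
\[
\frac{1-q}{\eta}\to1+c,\qquad w^*\to\frac{1-c}{1+c}\approx0.025,\qquad\text{where } c:=10\big(1-\exp(-0.1)\big).
\]
The iterates of the second cell move by at most $\eta EL=1/5$, so the proviso holds for large $L$.

Starting at $w^*$ gives $\Delta^k=0$ and a gradient bounded away from zero, whereas $R^k(\kappa)=7.2\,\kappa/(L\bar L)$. Thus \eqref{eq:claim} fails for large $L$. Any valid $\kappa$ must grow linearly in $L$, as $\kappa^k=L/(4\bar L)$ does.

\subsection{The Original Constants Fail on the Printed Range}

Take a single client with $f(w)=w^2/2$, $L=1$ and $w^0\ne0$. This is plain gradient descent, and $R^k(1)=\hat R^k=0$. Moreover,
\[
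\Delta^k=\frac{1-(1-\eta)^{2E}}{\eta E}\,|f'(w^k)|^2 .
\]
For $E=5$ and $\eta=0.19$, the fraction is below $0.93$, so \eqref{eq:claim} fails. The fraction is also below one for $\eta E=0.8$ and large $E$. Hence the constant $1/4$ in Theorem~\ref{thm}(a) cannot be raised to $0.8$. We have not determined the best constant in that condition, nor the best constants in part (b).

\begin{Remark}[Gaps in the original argument]
In the supplementary material of \cite{PM}, step (c) of the bound on $\mathrm T_3$ replaces $\nabla f(\w^k)$ by $\nabla f_u(\w^k)$, which Jensen's inequality does not justify. The proofs of its two lemmas expand $\w_b^{k,e}$ and $\w^k$ as if they were running averages, which omits the motion common to all clients. They also discard the factors $1-18\beta^2\eta^2L^2$ and $1-20\beta^2\eta^2E^2L^2$. The latter is positive only for $\eta<1/(2\sqrt5\beta EL)$. That condition is noted there, but its factor $E$ is missing from \eqref{eq:range}.
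\end{Remark}

\section{Conclusion}

One scalar recursion controls both levels of RawHFL, including unequal step counts and lost uploads. The printed bound of \cite{PM} is false in general. With two necessary corrections, it holds with its original constants for $\eta\le1/(4\beta EL)$, and up to absolute constants on the whole printed range.

\appendices

\section{Proof of Theorem \ref{thm}}\label{app:thm}

Fix $k$ and drop it from the notation. Write $\w=\w^k$ and $A=\|\nabla f(\w)\|$, and evaluate $v_b^e$ and $v^e$ at $\w$. Put $r^e:=v^e-\bar L^e\nabla f(\w)$, so that $\sum_e\|r^e\|=\Omega\rho$. All iterates are square integrable, by induction from Assumptions \ref{as:smooth} and \ref{as:var}.

Lowering $L$ to $\max L_u^e$ preserves the hypotheses and does not increase $\hat R$. We may therefore assume $L=\max L_u^e$, which gives $L\le\kappa E\Omega$. Set
\[
h:=\beta\eta L,\qquad s:=hE,\qquad \tau:=\beta\eta\Omega .
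\]
In both parts of the theorem, $h\le1/4$ and $\tau\le s\le1$.

\subsection{One Round as One Gradient Step}

Define the gradient error, the sampling noise and the upload noise by
\[
\delta_u^{e,l}:=\nabla f_u(\w_u^{e,l})-\nabla f_u(\w),\qquad
\xi_u^{e,l}:=g_u(\w_u^{e,l})-\nabla f_u(\w_u^{e,l}),\qquad
\zeta_u^e:=\Big(\frac{1_u^e}{p_u^e}-1\Big)\sum_lg_u(\w_u^{e,l}).
\]
With $n_b^e:=\sum_u\alpha_u(\zeta_u^e+\sum_l\xi_u^{e,l})$, the update \eqref{eq:edge} becomes
\begin{equation}\label{eq:edge2}
\w_b^{e+1}=\w_b^e-\eta\Big(v_b^e+\sum_{u,l}\alpha_u\delta_u^{e,l}+n_b^e\Big).
\end{equation}
Reveal the randomness one edge round at a time, with the mini-batches in order and the indicators last. The $\xi$'s and $\zeta$'s are then martingale differences, so they are orthogonal to each other and to $\nabla f(\w)$. Also $\|\xi_u^{e,l}\|^2\le\sigma^2$ and $\|\zeta_u^e\|^2\le L\Gamma_u^e$. Hence
\[
\|n_b^e\|^2\le V_b^e:=L\sum_u\alpha_u^2(\sigma^2+\Gamma_u^e).
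\]
Summing \eqref{eq:edge2} over $e$ and averaging over $b$ gives $\w^{k+1}=\w-\eta\Omega(\nabla f(\w)+d+n)$, where
\[
\Omega d:=\sum_er^e+\sum_{e,b,u,l}\alpha_b\alpha_u\delta_u^{e,l},\qquad \Omega n:=\sum_{e,b}\alpha_bn_b^e .
\]
Put $D:=\|d\|$ and $\nu:=\sqrt\tau\,\|n\|$. By orthogonality,
\begin{equation}\label{eq:nu}
\Omega\nu^2\le\beta\eta\sum_{e,b}\alpha_b^2V_b^e .
\end{equation}
Smoothness of $f$ and $\Ex\langle\nabla f(\w),n\rangle=0$ give
\begin{align*}
\Delta&\ge2\,\Ex\langle\nabla f(\w),\nabla f(\w)+d+n\rangle-\tau\|\nabla f(\w)+d+n\|^2\\
&=(2-\tau)A^2+2(1-\tau)\Ex\langle\nabla f(\w),d\rangle-\tau\|d+n\|^2\\
&\ge(2-\tau)A^2-2(1-\tau)AD-(\sqrt\tau D+\nu)^2 .
\end{align*}
Rearranging,
\begin{equation}\label{eq:descent}
A^2+(1-\tau)(A-D)^2\le\Delta+D^2+2\sqrt\tau D\nu+\nu^2 .
\end{equation}
It remains to bound $D$. The following lemma is proved in Appendix~\ref{app:lem}.

\begin{Lemma}\label{lem}
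Let
\[
\theta:=\frac h2\sum_{j=1}^E\exp(hj)=\frac{\exp(s)-1}2\cdot\frac h{1-\exp(-h)}.
\]
There is a number $\varphi\ge0$ such that $D\le\theta A+(1+2\theta)\varphi$ and $\frac{32}9\varphi^2+2\nu^2\le\hat R$.
\end{Lemma}

\subsection{Final Results}

\emph{Part (a).} Here $\tau\le s\le\frac14$ and $\theta\le\frac s2\exp(s)\le\frac16$. Lemma~\ref{lem} gives $5D\le(A-D)+8\varphi$. By the Cauchy--Schwarz inequality,
\[
25D^2\le\big(\tfrac43+18\big)\big(\tfrac34(A-D)^2+\tfrac{32}9\varphi^2\big),
\qquad\text{so}\qquad
\tfrac54D^2\le\tfrac34(A-D)^2+\tfrac{32}9\varphi^2 .
\]
Since $2\sqrt\tau D\nu\le\frac14D^2+\nu^2$ and $1-\tau\ge\frac34$, inequality \eqref{eq:descent} yields $A^2\le\Delta+\frac{32}9\varphi^2+2\nu^2\le\Delta+\hat R$.

\emph{Part (b).} The two factors of $\theta$ increase with $s<1$ and $h<1/(2\sqrt5)$, respectively. Thus $\theta\le0.86\cdot1.116<\frac{24}{25}$. By \eqref{eq:descent}, Lemma~\ref{lem} and convexity of the square,
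\[
A^2-\Delta\le(D+\nu)^2\le\big(\tfrac{24}{25}A+3\varphi+\nu\big)^2\le\tfrac{24}{25}A^2+25(3\varphi+\nu)^2 .
\]
The Cauchy--Schwarz inequality gives $(3\varphi+\nu)^2\le(\frac{81}{32}+\frac12)\hat R$. Hence $A^2\le25\Delta+1900\hat R$. \hfill$\square$

\section{Proof of Lemma \ref{lem}}\label{app:lem}

\subsection{The Recursion}

Let $\mu_b^e:=v_b^e/L_b^e$. This is the mean of the vectors $\nabla f_u(\w)$ under weights proportional to $\alpha_uL_u^e$. For a client $u$ in cell $b$, the local updates and \eqref{eq:edge2} give
\begin{equation}\label{eq:path}
\frac{\w-\w_u^{e,l}}\eta=P+Q+M+\sum_{j<e}\sum_{u',i}\alpha_{u'}\delta_{u'}^{j,i}+\sum_{i<l}\delta_u^{e,i}.
\end{equation}
Here $(u',i)$ runs over the steps of cell $b$ in edge round $j$, and, with indices suppressed,
\[
P:=\sum_{j<e}v_b^j+l\mu_b^e,\qquad Q:=l\big(\nabla f_u(\w)-\mu_b^e\big),\qquad M:=\sum_{j<e}n_b^j+\sum_{i<l}\xi_u^{e,i}.
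\]
Index time by $t=eL+l$ with $0\le l<L$, and call a selected client \emph{active} at time $t$ if $l<L_u^e$. Summing over the active clients of all cells, let
\[
S_t:=\sum\alpha_b\alpha_u\|\delta_u^{e,l}\|,\qquad F_t:=\sum\alpha_b\alpha_u\big(\|P\|+\|Q\|+\|M\|\big).
\]
The active clients of a cell have total weight at most one, and each was active at the earlier steps of the same edge round. Therefore $\|\delta_u^{e,l}\|\le\beta\|\w-\w_u^{e,l}\|$, \eqref{eq:path} and the triangle inequality give
\[
S_t\le\beta\eta\Big(F_t+\sum_{t'<t}S_{t'}\Big).
\]
Induction on the partial sums gives $\sum_tS_t\le\beta\eta\sum_t(1+\beta\eta)^{EL-1-t}F_t$. With $\gamma_e:=\exp(h(E-e))$, it follows that
\begin{equation}\label{eq:D}
\Omega D\le\Omega\rho+\beta\eta\sum_{e,b,u,l}\gamma_e\alpha_b\alpha_u\big(\|P\|+\|Q\|+\|M\|\big).
\end{equation}
The two formulas for $\theta$ show that $h\sum_e\gamma_e=2\theta$ and $\gamma_e\le\exp(s)\le1+2\theta$.

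\subsection{The Explicit Terms}

Since $\sum_{u,l}\alpha_ul\le LL_b^e/2$, we have
\[
\sum_{u,l}\alpha_u\|P\|\le L_b^e\sum_{j<e}\|v_b^j\|+\frac L2\|v_b^e\| .
\]
Insert $\|v_b^j\|\le\bar L^jA+\|r^j\|+\|v_b^j-v^j\|$ for $j\le e$. This gives three contributions to \eqref{eq:D}.
\begin{itemize}
\item For $j<e$ we have $\gamma_e\bar L^e\bar L^j\le\frac L2(\gamma_j\bar L^e+\gamma_e\bar L^j)$, because $\gamma_e\le\gamma_j$ and $\bar L^e,\bar L^j\le L$. So the terms with $A$ contribute
\[
\beta\eta A\sum_e\gamma_e\bar L^e\Big(\sum_{j<e}\bar L^j+\frac L2\Big)\le\frac h2A\sum_{e,j}\gamma_j\bar L^e=\theta\Omega A .
\]
\item Each $\|r^j\|$ has coefficient at most $h\sum_e\gamma_e$. These terms contribute at most $2\theta\Omega\rho$.
\item For the remaining terms, use Assumption~\ref{as:div}, $\sum_b\alpha_b(L_b^e)^2\le L\bar L^e$, and the Cauchy--Schwarz inequality over $b$ and then over $e$. They contribute at most $(1+2\theta)\beta\eta\epsilon_1$ times
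\[
\sum_e\Big(e\sqrt{L\bar L^e}+\frac L2\Big)\le\sqrt{\frac{E^3L\Omega}3}+\frac{EL}2\le\sqrt{\tfrac65\kappa E^3L\Omega}.
\]
The last step uses $\kappa\ge1$, $L\le\kappa E\Omega$ and $(1/\sqrt3+1/2)^2<6/5$.
\end{itemize}

A weighted mean minimizes the weighted sum of squared distances, so
\[
\sum_u\alpha_uL_u^e|\nabla f_u(\w)-\mu_b^e|^2\le\sum_u\alpha_uL_u^e|\nabla f_u(\w)-\nabla f_b(\w)|^2\le L\epsilon_0^2 .
\]
We combine this with $\sum_ll^2\le L_u^eL^2/3$ to bound $Q$. For $M$, orthogonality gives $\|M\|^2\le l\sigma^2+\sum_{j<e}V_b^j$. Hence
\[
\sum_{e,b,u,l}\alpha_b\alpha_u\|Q\|^2\le\frac{EL^3\epsilon_0^2}3,\qquad
\sum_{e,b,u,l}\alpha_b\alpha_u\|M\|^2\le m:=\frac{EL^2\sigma^2}2+(E-1)L\sum_{e,b}\alpha_bV_b^e .
\]
The weights in each of these sums total $\Omega$. Applying the Cauchy--Schwarz inequality to the $Q$ and $M$ terms of \eqref{eq:D}, we obtain $D\le\theta A+(1+2\theta)\varphi$ with
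\[
\varphi:=\rho+\frac{\beta\eta}{\sqrt\Omega}\Big(\sqrt{\tfrac65\kappa E^3L}\;\epsilon_1+\sqrt{\tfrac13EL^3}\;\epsilon_0+\sqrt m\Big).
\]

\subsection{Comparison With $\hat R$}

Since $\frac1{16}+\frac3{50}+\frac1{54}+\frac18<\frac9{32}$, the Cauchy--Schwarz inequality gives
\[
\tfrac{32}9\varphi^2\le16\rho^2+\frac{\beta^2\eta^2}\Omega\big(20\kappa E^3L\epsilon_1^2+18EL^3\epsilon_0^2+8m\big).
\]
The terms in $\rho$, $\epsilon_1$ and $\epsilon_0$ are at most their counterparts in $\hat R$, because $N_2\ge1$. For the rest, \eqref{eq:nu} gives
\begin{align*}
8\beta^2\eta^2m+2\Omega\nu^2
&\le2\beta\eta L\Big[2s\sigma^2+\sum_{e,b,u}\alpha_b\alpha_u^2\big(\alpha_b+4h(E-1)\big)(\sigma^2+\Gamma_u^e)\Big]\\
&\le2\beta\eta L\Big[\sigma^2N_1+\sum_{e,b,u}\alpha_b\alpha_uN_u\Gamma_u^e\Big].
\end{align*}
The last step uses $4h(E-1)\le4s$ for the terms in $\sigma^2$, and $\alpha_u(\alpha_b+4h(E-1))\le E\le N_u$ for the terms in $\Gamma_u^e$. Therefore $\frac{32}9\varphi^2+2\nu^2\le\hat R$. \hfill$\square$

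\end{document}
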